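# Model selection for the diffusion coefficient without ergodicity or stability condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized least squares estimation of the squared diffusion coefficient from one discretely observed path. We prove an oracle inequality with leading constant 1, a fully data-driven penalty and a remainder of order $\Delta^2+1/n$. It holds for every nested family of finite-dimensional spaces of Borel functions, on any domain and in any dimension. No stationarity, mixing, long observation horizon or condition on Gram matrices is required. For bounded $\sigma$, a model of dimension $D$ has variance term $D/n$. This strengthens a theorem of Huang, in which the variance term carries the norm of the inverse Gram matrix and only stable models compete. The proof decomposes the regression noise into terms centred along diffusion bridges of geometrically increasing lengths.

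## 1. Introduction

Let $X$ solve
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\tag{1}$$
where $X_0$ is independent of the Brownian motion $W$. One path is observed at times $\Delta,2\Delta,\dots,(n+1)\Delta$, and $T=n\Delta$. We wish to estimate $\sigma^2$ on a possibly unbounded set $A$.

Kernel methods for this problem go back to Florens-Zmirou [8]. Hoffmann [9] obtained minimax rates on a compact interval. Penalized least squares was analysed by Comte, Genon-Catalot and Rozenholc [5] for compact $A$ and stationary, mixing $X$.

Huang [10], building on the work of Comte and Genon-Catalot [4] on the drift, allowed noncompact $A$. Let $\pi$ be the invariant density and $\Psi_m$ the Gram matrix in $L^2(\pi)$ of an $L^2(dx)$-orthonormal basis of the $m$-dimensional model $S_m$. Under geometric mixing and $n^{-3/5}\ll\Delta\ll n^{-1/2}$, Theorem 3.1 of [10] bounds the empirical risk of the selected estimator by
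$$C\inf_{m\in\mathcal M_{n\Delta}}\Big(\inf_{t\in S_m}\|t-\sigma^2\mathbb 1_A\|_\pi^2+\frac{m\|\Psi_m^{-1}\|_{\rm op}}n\Big)+C\Big(\Delta^2+\frac1n\Big).\tag{2}$$
The collection $\mathcal M_{n\Delta}$ is defined by the stability condition $m(\|\Psi_m^{-1}\|_{\rm op}^2\vee1)\le cT/\log^2T$, and the penalty involves the unknown $\mathbb E\sigma^4(X_0)$. The stability condition is severe: for Hermite functions it forces $m\le C\log^2n$ (Proposition 2 below).

Ella-Mintsa [7] avoids a random truncation of the collection. He constrains the coefficients and proves polynomial bounds on $\|\Psi_m^{-1}\|_{\rm op}$ for certain stationary mixing diffusions with polynomial tails. His assumptions on $b$ and $\sigma$ are not comparable with ours. On a fixed horizon, the adaptive result of [6] uses many independent paths.

This paper improves (2) in three ways.

- **Models.** Every nested family is allowed, without restriction on bases, dimensions or Gram matrices.
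- **Risk bound.** The bias has constant 1 and the penalty is computed from the data. The factor $\|\Psi_m^{-1}\|_{\rm op}$ disappears for bounded $\sigma$. For unbounded $\sigma$ and stable models, we reach the trace term of the non-adaptive bound in [10], up to an additive logarithmic term.
- **Process.** The diffusion may be multidimensional, nonstationary or transient, and $T$ may be fixed or tend to zero.

As in [10], the loss is the empirical norm.

The martingale property of the noise cannot give such a result by itself. Chen, Qian, Rakhlin and Zhivotovskiy [3] show that the squared norm of martingale noise projected on two predictable regressors can be of order $n$.

We use instead that, given every $N$-th observation, the intermediate pieces of path are independent bridges. Conditioning a Markov chain on both past and future was used by Peligrad [13] for central limit theorems. Here it turns each residue class modulo $N$ into a fixed-design regression, to which moment methods in the spirit of Baraud [1] apply. Splitting the sample into $N$ classes costs a factor $\sqrt N$. However, for Brownian motion,
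$$\mathbb E\Big[\frac{W_\Delta^2}\Delta-1\,\Big|\,W_{N\Delta}\Big]=\frac1N\Big(\frac{W_{N\Delta}^2}{N\Delta}-1\Big).$$
Only a fraction $1/N$ of the noise is left at scale $N$, so the costs are summable over geometric scales. Lemma 5.1 makes this precise for (1).

**Organization of the paper.** Section 2 sets out the assumptions. Section 3 contains the risk bounds and the comparison with (2). Section 4 gives rates in examples, and Section 5 gives the proofs.

**Notations.** We write $|\cdot|$ for Euclidean norms and the induced operator norms, and $\|\cdot\|_p$ for $L^p$ norms of random variables. A function $t$ is identified with the vector $(t(X_{k\Delta}))_{1\le k\le n}$, and $\|t\|_n^2=n^{-1}\sum_kt(X_{k\Delta})^2$. Products of vectors are coordinatewise. The symbol $\mathbb E_x$ refers to the initial condition $X_0=x$.

## 2. Framework and assumptions

### 2.1. Model assumptions

The processes $X$ and $W$ take values in $\mathbb R^d$.

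**Assumption 1.** *The drift $b$ is $C^1$, and the matrix $\sigma$ is $C^2$ and invertible. For some $L\ge1$ and $r\ge0$, we have $|b(x)|+|\sigma(x)|\le L(1+|x|)$ and*
$$\max\big(|b|,|Db|,|\sigma|,|\sigma^{-1}|,|D\sigma|,|D^2\sigma|\big)(x)\le\rho(x):=L(1+|x|)^r .$$

This is implied by Assumptions 1 and 2 of [10]. Equation (1) has a unique strong solution. For $p\ge2$ and $t\le1$, the Burkholder and Gronwall inequalities give, under $\mathbb P_x$,
$$\Big\|\sup_{s\le1}\rho(X_s)\Big\|_p\le C\rho(x),\quad \Big\|\sup_{s\le t}|X_s-x|\Big\|_p\le C\rho(x)\sqrt t,\quad \Big\|\sup_{s\le t}|\sigma(X_s)-\sigma(x)|\Big\|_p\le C\rho(x)^2\sqrt t,\tag{3}$$
with $C=C(p,d,L,r)$.

Fix a unit vector $u$ and a Borel set $A$. The target is $v_A=v\mathbb 1_A$, where
$$v(x)=|\sigma(x)^\top u|^2\in[\rho(x)^{-2},\rho(x)^2].$$
For $d=1$ this is $\sigma^2$. For $d>1$, polarization gives all entries of $\sigma\sigma^\top$.

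### 2.2. Approximation spaces

**Assumption 2.** *The models $S_1\subset\dots\subset S_M$ are deterministic linear spaces of Borel functions vanishing outside $A$, with dimensions $1\le D_1<\dots<D_M<\infty$.*

The models may depend on $n$, and $D_M$ may exceed $n$.

### 2.3. Sampling framework

The results are nonasymptotic, with $n\ge2$ and $0<\Delta\le1$. The long-time behaviour of $X$ enters the remainders only through
$$\mu_p=\max_{1\le k\le n}\mathbb E\rho(X_{k\Delta})^p\ge1 .$$
This quantity is bounded in each of the following cases: $r=0$; $T$ is bounded and $X_0$ has all moments; $X$ is stationary with all moments.

For comparison and in one example, we use the following properties from the setting of [10].

**(E)** *We have $d=1$, $c\le\sigma^2(x)\le C(1+|x|)$ and $n^{-3/5}\le\Delta\le n^{-1/2}$. The process is stationary with bounded density $\pi$. For some $\nu,\theta>0$, $\mathbb Ee^{\nu|X_0|}<\infty$ and the $\beta$-mixing coefficients satisfy $\beta_X(t)\le Ce^{-\theta t}$.*

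## 3. Estimation of the diffusion coefficient

### 3.1. Projection estimator on a fixed space

Set $U_k=\langle u,X_{(k+1)\Delta}-X_{k\Delta}\rangle^2/\Delta$, and let $\widehat v_m$ be a measurable minimizer of $\|U-t\|_n^2$ over $t\in S_m$. No truncation is applied. If $\Pi_m$ is the orthogonal projector of $\mathbb R^n$ onto the vectors $t\in S_m$, then
$$\|\widehat v_m-v_A\|_n^2=B_m+\|\Pi_m(U-v)\|_n^2,\qquad B_m:=\inf_{t\in S_m}\|t-v_A\|_n^2 .\tag{4}$$

For $I\subset\{1,\dots,n\}$, let $H_{m,I}$ be the orthogonal projector of $\mathbb R^I$ onto $\{(t(X_{k\Delta}))_{k\in I}:t\in S_m\}$. For $w\in\mathbb R_+^n$, put
$$G_{m,I}(w)={\rm diag}(w_I)\,H_{m,I}\,{\rm diag}(w_I).$$
Let $\mathcal P_N$ be the partition of $\{1,\dots,n\}$ into nonempty residue classes modulo $N$. Our variance term is
$$V_m(w)=\frac1n\Big[D_m+\sum_{\substack{N\in\{2,4,8,\dots\}\\ N\Delta\le1}}N^{-3/2}\sum_{I\in\mathcal P_N}\Big({\rm Tr}\,G_{m,I}(w)+\|G_{m,I}(w)\|_{\rm op}^2\Big)\Big].\tag{5}$$
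The trace ${\rm Tr}\,G_{m,I}(v)$ is the empirical version, on the subsample $I$, of the trace term in [10, Proposition 1].

The matrices $G_{m,I}(w)$ and $H_{m,I}{\rm diag}(w_I^2)H_{m,I}$ have the same spectrum. Hence $V_m$ is nondecreasing in each $w_k$. Also $V_m(cw)\le c^4V_m(w)$ for $c\ge1$. Finally, if $w_k\le\bar w$ whenever $X_{k\Delta}\in A$, then
$$nV_m(w)\le(1+3\bar w^2)D_m+3\bar w^4 .\tag{6}$$

### 3.2. Risk bounds

**Proposition 1.** *Under Assumptions 1 and 2, there are constants $\kappa_1=\kappa_1(d)$ and $C=C(d,L,r)$ with the following property. For each $\lambda>0$ there is a random variable $\mathcal R\ge0$ such that, almost surely,*
$$\|\Pi_m(U-v)\|_n^2\le\kappa_1\lambda^2V_m(v/\lambda)+\mathcal R\quad\text{for all }m,\qquad\text{and}\qquad \mathbb E\mathcal R\le C\Big(\frac{\lambda^2}n+\mu_{24}\Delta^2\Big).$$

In particular, if $v\le\lambda$ on $A$, then (4) and (6) give, for an arbitrary model,
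$$\mathbb E\|\widehat v_m-v_A\|_n^2\le \mathbb EB_m+C\Big(\frac{\lambda^2D_m}n+\mu_{24}\Delta^2\Big).$$

### 3.3. Model selection

Let $\ell=\lceil\log^2n\rceil$. Cut $\{1,\dots,n\}$ into blocks of consecutive indices with sizes in $[\ell,2\ell)$. Let $\overline U_k$ be the average of $U$ over the block containing $k$. Given a penalty, define
$$\widehat m\in\arg\min_{1\le m\le M}\big\{-\|\widehat v_m\|_n^2+{\rm pen}(m)\big\}.$$

**Theorem 3.1.** *There is $\kappa_0$, depending only on $d$, such that the following holds under Assumptions 1 and 2 for every $\kappa\ge\kappa_0$.*

*(i) Suppose $\Delta\le n^{-\alpha}$ for some $\alpha\in(0,1]$, and take ${\rm pen}(m)=\kappa V_m(\overline U)$. Then, with $C=C(d,L,r,\alpha)$,*
$$\mathbb E\|\widehat v_{\widehat m}-v_A\|_n^2\le\mathbb E\min_{m\le M}\Big\{\inf_{t\in S_m}\|t-v_A\|_n^2+640\,\kappa V_m(v)\Big\}+C\mu_{24/\alpha}\Big(\Delta^2+\frac1n\Big).$$

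*(ii) Suppose $v\le\lambda$ on $A$, and take ${\rm pen}(m)=\kappa\lambda^2D_m/n$. Then, for every $\Delta\le1$ and with $C=C(d,L,r)$,*
$$\mathbb E\|\widehat v_{\widehat m}-v_A\|_n^2\le\mathbb E\min_{m\le M}\Big\{\inf_{t\in S_m}\|t-v_A\|_n^2+\frac52\,\kappa\lambda^2\frac{D_m}n\Big\}+C\Big(\mu_{24}\Delta^2+\frac{\lambda^2}n\Big).$$

The procedure in (i) does not use $L$, $r$ or $\alpha$. The constant $\kappa_0$ is not made explicit.

To compare with (2), assume (E) and let $\varphi$ be a column vector of basis functions of $S_m$. When $\Psi_m=\mathbb E[\varphi\varphi^\top(X_0)]$ exists and is invertible, put
$$K_m=\sup_x\varphi(x)^\top\Psi_m^{-1}\varphi(x),\qquad \mathcal T_m=\mathbb E\big[(\sigma^4\varphi^\top\Psi_m^{-1}\varphi)(X_0)\big].$$
Then $\mathcal T_m/n$ is the variance term of the non-adaptive bound [10, Proposition 1].

**Proposition 2.** *Assume (E) and let $n$ be large. The following bounds hold with constants depending only on the law of $X$.*

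*(i) Every model satisfies $\mathbb EV_m(v)\le C(D_m\log^2n+\log^4n)/n$.*

*(ii) If $K_m\le\theta T/(120\log^2T)$, then*
$$\mathbb EV_m(v)\le C\,\frac{\mathcal T_m+\log^4(eK_m)}n\le C'\,\frac{K_m}n .$$

*(iii) For the first $m$ Hermite functions, $\|\Psi_m^{-1}\|_{\rm op}\ge ce^{c\sqrt m}$.*

The bases in [10] satisfy $|\varphi|^2\le c_\varphi^2m$, so $K_m\le c_\varphi^2m\|\Psi_m^{-1}\|_{\rm op}$. By the definition [10, (14)], every $m\in\mathcal M_{n\Delta}$ satisfies the hypothesis of (ii). Moreover, $\mathbb EB_m\le\inf_{t\in S_m}\|t-v_A\|_\pi^2$. Hence Theorem 3.1(i), with $\alpha=1/2$ and any list of models containing $\mathcal M_{n\Delta}$, gives (2) for our estimator, with a constant depending on the diffusion and on $c_\varphi$.

By (iii), the variance term of (2) for Hermite functions is at least of order $me^{c\sqrt m}/n$, and $\mathcal M_{n\Delta}$ contains only dimensions $O(\log^2n)$. For bounded $\sigma$, our variance term is $O(m/n)$ for every $m$.

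## 4. Examples

Here $d=1$ and $A=\mathbb R$.

**Example 1: constant coefficients.** Take a single model, consisting of the constants. The risk equals $b^4\Delta^2+(2\sigma^4+4b^2\sigma^2\Delta)/n$. Thus neither the order $\Delta^2$ nor the order $1/n$ can be improved for this estimator.

**Example 2: Hermite functions.** Take $M=n$ and $S_m=\{P(x)e^{-x^2/2}:\deg P<m\}$.

**Example 3: piecewise polynomials.** Fix a degree $s^*$ and set $l_i=\lceil(8r+2)\log_2(1+|i|)\rceil$ for $i\in\mathbb Z$. Cut each interval $[i,i+1)$ with $l_i\le m$ into $2^{m-l_i}$ equal cells. Let $S_m$ consist of the functions that are polynomials of degree at most $s^*$ on each cell and vanish elsewhere. Take $M=\lceil\log_2n\rceil$.

**Corollary 4.1.** *Suppose that Assumption 1 holds, that $\Delta\le n^{-1/2}$, and that $\sup_n\max_{0\le k\le n}\mathbb E|X_{k\Delta}|^p<\infty$ for all $p$. Use the estimator of Theorem 3.1(i).*

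*(a) In Example 2, let $\sigma^2$ have finite Hölder norm $\|\sigma^2\|_{C^s(\mathbb R)}$. The risk is $O(n^{-2s/(2s+1)})$ if $T$ is bounded, and $O((\log n/n)^{2s/(2s+1)})$ under (E).*

*(b) In Example 3, let $\|\sigma^2\|_{C^s([i,i+1])}$ grow at most polynomially in $|i|$, with $s\le s^*+1$. The risk is $O(n^{-2s/(2s+1)})$.*

Thus the usual rate on compact intervals [5, 9] is attained adaptively on the whole line from a single path. In (b), $\sigma$ may be unbounded.

## 5. Proofs

Constants $c,C$ may vary between occurrences. They never depend on $n$, $\Delta$ or the starting point $x$.

### 5.1. Proof of Proposition 1

Put $\varepsilon=\langle u,X_\Delta-X_0\rangle^2/(\Delta v(X_0))-1$. The main tool is the following lemma.

**Lemma 5.1.** *There are a power of two $q\ge4$ and a constant $K_0$, both depending only on $d$, with the following property. There exist Borel functionals $\xi_j$ of $(X_s)_{s\le q^j\Delta}$, indexed by the $j\ge1$ with $q^j\Delta\le1$, such that for every $x$,*
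$$\mathbb E_x[\xi_j\mid X_{q^j\Delta}]=0,\qquad \mathbb E_x\big[|\xi_j|^{24}\mid X_{q^j\Delta}\big]\le(K_0q^{-j})^{24}\quad\text{a.s.},\tag{7}$$
$$\mathbb E_x\Big(\varepsilon-\sum_j\xi_j\Big)^2\le C(d,L,r)\,\rho(x)^{20}\Delta^2 .\tag{8}$$

Let $\xi_{j,k}$ be $\xi_j$ evaluated on the path shifted by $k\Delta$. It may involve times beyond the last observation, which is harmless. With $w=v/\lambda$, we obtain
$$U-v=\lambda\sum_jw\,\xi_{j,\cdot}+R,\qquad \mathbb E\|R\|_n^2\le C\mu_{24}\Delta^2,\tag{9}$$
by (8), the Markov property and $v^2\le\rho^4$.

**Step 1. One residue class.** Fix $m$, $j$ and $I\in\mathcal P_{q^j}$. Let $\mathcal G$ be generated by the variables $X_{k\Delta}$ and $X_{(k+q^j)\Delta}$, $k\in I$. The matrix $G=G_{m,I}(w)$ is $\mathcal G$-measurable.

Given $\mathcal G$, the pieces of path on $[k\Delta,(k+q^j)\Delta]$, $k\in I$, are independent, and the law of each depends only on its endpoints. By (7), the variables $Z_k=q^j\xi_{j,k}/K_0$, $k\in I$, are conditionally independent and centred, with conditional 24th moments at most 1. In particular, $\mathbb E[Z^\top GZ\mid\mathcal G]\le{\rm Tr}\,G$.

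Whittle's inequality [16, Theorem 2] states that, for such variables and a fixed symmetric matrix $G$, the $L^{12}$ norm of the centred quadratic form is at most a numerical constant times $({\rm Tr}\,G^2)^{1/2}$. Apply it conditionally on $\mathcal G$. There is $\Theta=\Theta_{m,j,I}\ge0$ with $\|\Theta\|_{12}\le C$ such that
$$Z^\top GZ\le{\rm Tr}\,G+\Theta\sqrt{\|G\|_{\rm op}{\rm Tr}\,G}\le2\big({\rm Tr}\,G+\|G\|_{\rm op}^2\big)+\Theta^4 .\tag{10}$$

**Step 2. Summation over classes and scales.** The range of $\Pi_m$ is contained in the orthogonal sum of the ranges of the $H_{m,I}$, $I\in\mathcal P_{q^j}$. Therefore $|\Pi_mz|^2\le\sum_I|H_{m,I}z_I|^2$ for every $z\in\mathbb R^n$.

Put $\Xi_m=\sum_jq^{-3j/2}\sum_{I\in\mathcal P_{q^j}}\Theta_{m,j,I}^4$. Since $\sum_{j\ge1}q^{-j/2}\le1$, Cauchy–Schwarz and (10) yield
$$\Big|\sum_j\Pi_m(w\xi_{j,\cdot})\Big|^2\le\sum_jq^{j/2}\,|\Pi_m(w\xi_{j,\cdot})|^2\le K_0^2\big[2nV_m(w)+(\Xi_m-D_m)_+\big].$$

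**Step 3. Summation over models.** There are at most $q^j$ classes at level $j$, so $\|\Xi_m\|_3\le C$. Hence
$$\sum_m\mathbb E(\Xi_m-D_m)_+\le\sum_mD_m^{-2}\,\mathbb E\Xi_m^3\le C .$$
By (9), the proposition holds with $\kappa_1=4K_0^2$ and
$$\mathcal R=\frac{2K_0^2\lambda^2}n\sum_m(\Xi_m-D_m)_++2\|R\|_n^2.\qquad\square$$

### 5.2. Proof of Lemma 5.1

Call a solution of $dY_t=\beta(Y_t)dt+\varsigma(Y_t)dW_t$ with $Y_0=0$ *$\eta$-flat* if $\varsigma(0)={\rm Id}$ and the functions $\beta$, $D\beta$, $\varsigma-{\rm Id}$, $D\varsigma$, $D^2\varsigma$ are bounded by $\eta$ on $\mathbb R^d$.

**Lemma 5.2.** *There are $\eta>0$, a power of two $q\ge4$ and a constant $C$, depending only on $d$, such that every $\eta$-flat diffusion satisfies*
$$\big\|\mathbb E[\langle u',Y_\delta\rangle^2/\delta-1\mid Y_t]\big\|_{96}\le C\delta/t,\tag{11}$$
$$\big\|\mathbb E[f(Y_{t/q})\mid Y_t]\big\|_4\le C\|f(Y_{t/q})\|_2,\tag{12}$$
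*for all $0<\delta\le t\le1$, all unit vectors $u'$ and all Borel $f$ with $f(Y_{t/q})\in L^2$.*

We construct the $\xi_j$ for each starting point $x$. All laws below are Borel kernels in $x$, so the conditional expectations can be chosen jointly Borel in $x$ and the path. Write $\rho=\rho(x)$ and $p=24$.

**Step 1. Localization.** Let $\tau=c_1\rho^{-6}$ with $c_1\le1/4$, let $\delta=\Delta/\tau$, and set
$$Y_s=\tau^{-1/2}\sigma(x)^{-1}(X_{\tau s}-x).$$
Denote the law of $Y$ by $P$. With $u'=\sigma(x)^\top u/\sqrt{v(x)}$, we have $\varepsilon=\langle u',Y_\delta\rangle^2/\delta-1$. By (3), $\|\varepsilon\|_{L^4(P)}\le C\rho^4$. For (8) it suffices to prove
$$\Big\|\varepsilon-\sum_j\xi_j\Big\|_{L^2(P)}\le C\rho^4\delta .\tag{13}$$
If $q\delta>1$, take all $\xi_j=0$. Otherwise put $t_j=q^j\delta$, let $J\ge1$ be the largest index with $t_J\le1$, and take $\xi_j=0$ for $j>J$. Note that $q^J\Delta\le\tau\le1$.

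With $x'=x+\sqrt\tau\sigma(x)y$, the coefficients of $Y$ are
$$\beta(y)=\sqrt\tau\,\sigma(x)^{-1}b(x'),\qquad\varsigma(y)=\sigma(x)^{-1}\sigma(x').$$
For $|y|\le2$ we have $|x'-x|\le1$, so $\rho(x')\le2^r\rho$. On this ball, $|\beta|$, $|D\beta|$, $|D\varsigma|$ and $|D^2\varsigma|$ are at most $2^r$ times $\sqrt\tau\rho^2$, $\tau\rho^3$, $\sqrt\tau\rho^3$ and $\tau\rho^4$, respectively.

Multiply $\beta$ and $\varsigma-{\rm Id}$ by a fixed smooth cutoff, equal to 1 on $\{|y|\le1\}$ and to 0 on $\{|y|\ge2\}$. For $c_1=c_1(d,r)$ small, this gives an $\eta$-flat diffusion. Denote its law by $Q$.

Let $\zeta=\inf\{s:|Y_s|\ge1\}$. The path stopped at $\zeta$ has the same law under $P$ and $Q$.

**Step 2. Decomposition under $Q$.** All expectations and norms in this step are under $Q$. Write $E_j=\mathbb E^Q[\,\cdot\mid Y_{t_j}]$. By the Markov property,
$$E_jF=E_jE_{j-1}F\quad\text{for integrable functionals $F$ of }(Y_s)_{s\le t_{j-1}}.\tag{14}$$
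Put $g_j=E_j\varepsilon$. Then $g_0=\varepsilon$ and $E_jg_{j-1}=g_j$. By (11), $\|g_j\|_{4p}\le Cq^{-j}$.

The differences $g_{j-1}-g_j$ are conditionally centred, but their conditional moments need not be bounded. When these moments are too large, we postpone the term to the next scale. Fix $K>0$, put $\omega_0=0$, and define for $1\le j\le J$
$$f_j=g_{j-1}-g_j+\omega_{j-1},\qquad y_j=(E_j|f_j|^p)^{1/p},$$
$$a_j=f_j\mathbb 1\{y_j\le Kq^{-j}\},\qquad\omega_j=f_j-a_j .$$
These are functionals of $(Y_s)_{s\le t_j}$, and $y_j$ is a function of $Y_{t_j}$. Induction with (14) gives $E_jf_j=E_j\omega_j=0$. Thus
$$E_ja_j=0,\qquad E_j|a_j|^p\le(Kq^{-j})^p,\qquad \varepsilon=\sum_{j=1}^Ja_j+g_J+\omega_J .\tag{15}$$

Let $z_j=(E_j|\omega_j|^p)^{1/p}$. We claim that $\|z_j\|_{2p}\le q^{-j}$ for a suitable $K=K(d)$. This is clear for $j=0$. If it holds at $j-1$, then (14) and (12) give
$$\|y_j\|_{4p}\le\|g_{j-1}-g_j\|_{4p}+\|E_j(z_{j-1}^p)\|_4^{1/p}\le Cq^{1-j}+C\|z_{j-1}\|_{2p}\le C_2q^{-j},$$
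where $C_2=C_2(d)$ does not depend on $K$. Since $z_j=y_j\mathbb 1\{y_j>Kq^{-j}\}\le q^jy_j^2/K$,
$$\|z_j\|_{2p}\le q^j\|y_j\|_{4p}^2/K\le C_2^2q^{-j}/K .$$
The choice $K=C_2^2$ proves the claim. As $q^{J+1}\delta>1$, it follows that
$$\|g_J+\omega_J\|_{L^2(Q)}\le Cq^{-J}\le C\delta .\tag{16}$$

**Step 3. Transfer to $P$.** For $0\le j\le J$, let
$$F_j=\{\zeta>t_j\},\qquad\gamma_j=E_j\mathbb 1_{F_j^c},\qquad F_j'=F_j\cap\{\gamma_j\le1/2\}.$$
The Gaussian tail bound (17) below gives $Q(F_j^c)\le Ce^{-c/t_j}\le Ct_j^8$. By Markov's inequality, $Q((F_j')^c)\le3Q(F_j^c)$.

For $1\le j\le J$, define
$$\bar a_j=\frac{E_j[a_j\mathbb 1_{F_j}]}{1-\gamma_j}\,\mathbb 1\{\gamma_j\le1/2\},\qquad \xi_j=(a_j-\bar a_j)\mathbb 1_{F_j'} .$$
Then $E_j\xi_j=0$ and $|\bar a_j|\le2Kq^{-j}$. Consequently,
$$E_j|\xi_j|^p\le(3Kq^{-j})^p\,\mathbb 1\{\gamma_j\le1/2\}\le2(3Kq^{-j})^p\,E_j\mathbb 1_{F_j}.$$

The variable $\xi_j$ vanishes outside $F_j$. On $F_j$, the laws $P$ and $Q$ agree for functionals of the path up to time $t_j$. Hence, for every bounded $h=h(Y_{t_j})\ge0$,
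$$\mathbb E^P[\xi_jh]=0,\qquad \mathbb E^P[|\xi_j|^ph]\le2(3Kq^{-j})^p\,\mathbb E^Q[\mathbb 1_{F_j}h]\le2(3Kq^{-j})^p\,\mathbb E^Ph .$$
This is (7) with $K_0=6K$.

It remains to prove (13). Since $E_ja_j=0$, we have $|\bar a_j|\le2E_j[|a_j|\mathbb 1_{F_j^c}]$. Hölder's inequality gives
$$\|a_j-\xi_j\|_{L^2(Q)}\le C\|a_j\|_{L^4(Q)}\,Q(F_j^c)^{1/4}\le Cq^{-j}t_j^2=C\delta t_j .$$
The sum of these bounds is at most $C\delta$, because $\sum_{j\le J}t_j\le2$.

Next, $P(F_0^c)=Q(F_0^c)\le C\delta^8$. Thus $\varepsilon\mathbb 1_{F_0^c}$ has $L^2$ norm at most $C\rho^4\delta^2$ under either law. Finally, $\varepsilon\mathbb 1_{F_0}-\sum_j\xi_j$ is a functional of the stopped path, so its $L^2$ norm is the same under $P$ and $Q$. Together with (15) and (16), these facts prove (13). $\square$

### 5.3. Proof of Lemma 5.2

Constants here depend only on $d$. Let $(P_s)$ be the semigroup of $Y$, and let $a=96/95$ be the exponent conjugate to 96. For $\eta\le1/2$ small enough, three standard facts apply.

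*Tails.* Since the coefficients are bounded, the exponential martingale inequality gives, for $t\le1$ and $z\ge0$,
$$\mathbb P\Big(\sup_{s\le t}|Y_s|\ge z\sqrt t\Big)\le Ce^{-cz^2},\qquad \mathbb Ee^{c_0|Y_t|^2/t}\le C .\tag{17}$$

*Kernel bounds* ([11, Chapter IV, (13.1)]; see also [12]). For bounded, Lipschitz, uniformly elliptic coefficients, the transition density is $C^2$ in its starting point and
$$|D_y^ip_s(y,z)|\le Cs^{-(d+i)/2}e^{-c|y-z|^2/s},\qquad i=0,1,2,\quad s\le1 .\tag{18}$$
The constants depend only on $d$ and on the bounds for the coefficients.

*Wang's Harnack inequality* ([15, Theorem 1.1(2)]). Suppose that $\varsigma^\top\varsigma\succeq{\rm Id}/4$, that $|\varsigma(y)-\varsigma(z)|\le(\sqrt a-1)/4$, and that
$$\|\varsigma(y)-\varsigma(z)\|_{\rm HS}^2+2\langle\beta(y)-\beta(z),y-z\rangle\le|y-z|^2 .$$
Then, for bounded Borel $h\ge0$,
$$(P_sh(y))^a\le P_s(h^a)(z)\,\exp\Big(\frac{4\sqrt a\,|y-z|^2}{(\sqrt a-1)(1-e^{-s})}\Big).\tag{19}$$

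**Step 1. Derivatives of the semigroup.** Let $h$ be bounded and Borel with $\|h(Y_t)\|_a\le1$. For $t/4\le s\le t$, inequality (19), Jensen's inequality and $\mathbb E|Y_{t-s}|^2\le Ct$ give
$$1\ge\mathbb E\,P_s(|h|^a)(Y_{t-s})\ge(P_s|h|(y))^a\,\mathbb Ee^{-C|y-Y_{t-s}|^2/t}\ge c\,(P_s|h|(y))^ae^{-2C|y|^2/t}.$$
Thus $P_s|h|(y)\le Ce^{C_1|y|^2/t}$.

For $t/2\le s\le t$, write $P_sh=P_{\gamma t}P_{s-\gamma t}h$, where $\gamma=\min(1/4,c/(4C_1))$ and $c$ is the constant in (18). Using (18) and $|z|^2\le2|y|^2+2|y-z|^2$, we obtain
$$|D^iP_sh(y)|\le Ct^{-i/2}e^{2C_1|y|^2/t},\qquad i=0,1,2 .\tag{20}$$

Choose a power of two $q\ge\max(4,4C_1/c_0)$. By (17), the variable $\mathcal E_\delta=e^{2C_1|Y_\delta|^2/t}$ satisfies $\|\mathcal E_\delta\|_2\le C$ whenever $\delta\le t/q$.

**Step 2. Proof of (12).** The Markov property and (20) give
$$|\mathbb E[f(Y_{t/q})h(Y_t)]|\le C\,\mathbb E\big[|f(Y_{t/q})|\mathcal E_{t/q}\big]\le C\|f(Y_{t/q})\|_2 .$$
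Duality gives (12), even with the exponent 96 in place of 4.

**Step 3. Proof of (11).** Write $\varepsilon=\langle u',Y_\delta\rangle^2/\delta-1$. By (17), $\|\varepsilon\|_{96}\le C$, which settles the case $\delta>t/q$. For the other case we first show that
$$|\mathbb E\varepsilon|\le C\delta,\qquad|\mathbb E[\varepsilon Y_\delta]|\le C\delta .\tag{21}$$

By Itô's formula, $\mathbb E\varepsilon=\delta^{-1}\int_0^\delta\mathbb E\psi(Y_s)\,ds$, where
$$\psi(y)=2\langle u',y\rangle\langle u',\beta(y)\rangle+|\varsigma(y)^\top u'|^2-1 .$$
This function differs by at most $C|y|^2$ from a linear form of norm at most $C$. Since $|\mathbb EY_s|+\mathbb E|Y_s|^2\le Cs$, the first bound in (21) follows.

For the second, $\varsigma(0)={\rm Id}$ and Burkholder's inequality give $\|Y_\delta-W_\delta\|_2\le C\delta$. The map $y\mapsto(\langle u',y\rangle^2/\delta-1)y$ is odd, so it has mean zero at $W_\delta$. Its derivative is bounded by $C(1+|y|^2/\delta)$. The mean value theorem and Cauchy–Schwarz finish the proof of (21).

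Now let $\delta\le t/q$, and expand $P_{t-\delta}h$ at the origin by Taylor's formula. By (20) and (21),
$$|\mathbb E[\varepsilon h(Y_t)]|=|\mathbb E[\varepsilon P_{t-\delta}h(Y_\delta)]|\le C\delta+\frac{C\delta}{\sqrt t}+\frac Ct\,\mathbb E\big[|\varepsilon||Y_\delta|^2\mathcal E_\delta\big]\le\frac{C\delta}t .$$
Duality gives (11). $\square$

### 5.4. Proof of Theorem 3.1

Take $\kappa_0=4\cdot7^4\kappa_1$ and write $\chi=U-v$.

**Step 1. A pathwise inequality.** We use the usual comparison of penalized criteria (see [2]), specialized to nested projectors. Suppose that
$$\|\Pi_m\chi\|_n^2\le\tfrac14{\rm pen}(m)+\mathcal R\quad\text{for all }m.\tag{22}$$
We claim that, for every $m$,
$$\|\widehat v_{\widehat m}-v_A\|_n^2\le B_m+\tfrac52{\rm pen}(m)+2\mathcal R .\tag{23}$$
Let $\Gamma=\Pi_{m\vee\widehat m}-\Pi_{m\wedge\widehat m}$. This is an orthogonal projector, and $\Gamma U=\Gamma v_A+\Gamma\chi$.

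If $\widehat m\ge m$, the definition of $\widehat m$ gives
$${\rm pen}(\widehat m)-{\rm pen}(m)\le\|\Gamma U\|_n^2\le2\|\Gamma v_A\|_n^2+2\|\Pi_{\widehat m}\chi\|_n^2 .$$
By (4), the loss is
$$B_m-\|\Gamma v_A\|_n^2+\|\Pi_{\widehat m}\chi\|_n^2\le B_m+2\|\Pi_{\widehat m}\chi\|_n^2-\tfrac12{\rm pen}(\widehat m)+\tfrac12{\rm pen}(m).$$

If $\widehat m<m$, then $\|\Gamma U\|_n^2\le{\rm pen}(m)$. The loss is
$$B_m+\|\Gamma v_A\|_n^2+\|\Pi_{\widehat m}\chi\|_n^2\le B_m+2{\rm pen}(m)+2\|\Pi_m\chi\|_n^2 .$$
In both cases (22) yields (23).

**Step 2. Proof of (ii).** By (6), $V_m(v/\lambda)\le7D_m/n$. Proposition 1 therefore gives (22). Minimize (23) over $m$ and take expectations.

**Step 3. The weights $\overline U$.** Let $\Omega$ be the event that $v(X_{k\Delta})/7\le\overline U_k\le4v(X_{k\Delta})$ for all $k$. We show that
$$\mathbb P(\Omega^c)\le C\mu_{24/\alpha}\,n^{-2}.\tag{24}$$
If $2\ell\Delta>1$, then $n$ is bounded in terms of $\alpha$ and (24) is trivial. Otherwise, fix a block and condition on the value $x$ of $X$ at its first time. For $k$ in the block, the variables
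$$N_k=\frac{\langle\sigma(x)^\top u,\,W_{(k+1)\Delta}-W_{k\Delta}\rangle}{\sqrt{\Delta v(x)}}$$
are independent standard Gaussians. By (3) and Burkholder's inequality, both
$$\big|\sqrt{U_k/v(x)}-|N_k|\big|\qquad\text{and}\qquad\big|\sqrt{v(X_{k\Delta})/v(x)}-1\big|$$
have conditional $L^{8/\alpha}$ norm at most $C\rho(x)^3\sqrt{\ell\Delta}$.

Consider the event on which, in every block, these quantities are all at most $1/4$ and the root mean square of the $N_k$ lies in $[3/4,5/4]$. By Markov's inequality and the chi-square tail bound, its complement has probability at most
$$Cn\mu_{24/\alpha}(\ell\Delta)^{4/\alpha}+2ne^{-c\ell}\le C\mu_{24/\alpha}n^{-2}.$$
On this event, $\sqrt{\overline U_k/v(x)}\in[1/2,3/2]$. Hence $\overline U_k/v(X_{k\Delta})\in[4/25,4]$, which proves (24).

**Step 4. Proof of (i).** On $\Omega$,
$$7^{-4}V_m(v)\le V_m(\overline U)\le4^4V_m(v)\quad\text{for all }m.$$
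Proposition 1 with $\lambda=1$ gives (22). By (23), the loss on $\Omega$ is at most $\min_m\{B_m+640\kappa V_m(v)\}+2\mathcal R$.

On $\Omega^c$, equation (4) bounds the loss by $\|v\|_n^2+\|\chi\|_n^2$. By (3), this variable has second moment at most $C\mu_8$. Cauchy–Schwarz and (24) bound its contribution by $C\mu_{24/\alpha}/n$. $\square$

### 5.5. Proof of Proposition 2

**(i)** Under (E), $v(X_0)$ has an exponential moment. Hence $\bar v=\max_kv(X_{k\Delta})$ satisfies $\|\bar v\|_8\le C\log n$. Apply (6).

**(ii)** We combine coupling with a matrix Chernoff bound, as in [4]. Choose the basis so that $\Psi_m={\rm Id}$. Then $|\varphi|^2\le K_m$, and $D_m\le K_m\le T$ for large $n$.

Fix $N$ with $N\Delta\le1$ and $I\in\mathcal P_N$. Choose an integer $l$ with $lN\Delta\in[3\theta^{-1}\log T,4\theta^{-1}\log T]$, and split $I$ into residue classes $I'$ modulo $lN$. For large $n$, each satisfies $\theta T/(5\log T)\le|I'|\le T$.

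By Berbee's coupling lemma [14, Chapter 5], $(X_{k\Delta})_{k\in I'}$ agrees with an i.i.d. sample from $\pi$ outside an event of probability at most $|I'|\beta_X(lN\Delta)\le CT^{-2}$. For an i.i.d. sample, the matrix Chernoff bound [17, Theorem 1.1] shows that
$$\sum_{k\in I'}\varphi\varphi^\top(X_{k\Delta})\succeq\tfrac12|I'|\,{\rm Id}\tag{25}$$
fails with probability at most $D_me^{-|I'|/(8K_m)}\le T^{-2}$.

By Markov's inequality, on an event $\Omega_I$ of probability at least $1-CT^{-2}$, the classes satisfying (25) contain at least half of $I$. On $\Omega_I$, the diagonal entries of $H_{m,I}$ therefore satisfy $h_k\le4|\varphi(X_{k\Delta})|^2/|I|$. With $G=G_{m,I}(v)$, this gives
$$\mathbb E[\mathbb 1_{\Omega_I}{\rm Tr}\,G]\le4\mathcal T_m .$$

For $z>0$, we have $\|G\|_{\rm op}\le z^2+\sum_{k\in I}h_k\,(v^2\mathbb 1_{v>z})(X_{k\Delta})$. Taking $z$ to be a large multiple of $\log(eK_m)$, we get
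$$\mathbb E[\mathbb 1_{\Omega_I}\|G\|_{\rm op}^2]\le2z^4+32K_m^2\,\mathbb E[(v^4\mathbb 1_{v>z})(X_0)]\le C\log^4(eK_m).$$

On $\Omega_I^c$, use ${\rm Tr}\,G+\|G\|_{\rm op}^2\le D_m\bar v^2+\bar v^4$. By Cauchy–Schwarz and $T\ge n^{2/5}$, the contribution is at most $CD_mT^{-1}\log^4n\le CD_m$.

Sum these bounds in (5) and use $cD_m\le\mathcal T_m\le CK_m$.

**(iii)** Let $g(x)=c_*e^{-(x-\sqrt m)^2/2}$, where $c_*<1$ normalizes $g$ in $L^2(dx)$. By the generating function of the Hermite polynomials, the squared Hermite coefficients of $g$ form the Poisson distribution with mean $m/2$. Its projection $g_m$ on $S_m$ thus satisfies
$$\|g-g_m\|_{L^2(dx)}^2\le(\sqrt e/2)^m .$$
Moreover,
$$\|g\|_\pi^2\le e^{-m/4}+\mathbb P(|X_0|>\sqrt m/2)\le Ce^{-c\sqrt m}.$$
Since $\pi$ is bounded, $\|g_m\|_\pi^2\le Ce^{-c\sqrt m}$, whereas $\|g_m\|_{L^2(dx)}^2\ge1-\sqrt e/2$. The claim follows from $\|\Psi_m^{-1}\|_{\rm op}\ge\|g_m\|_{L^2(dx)}^2/\|g_m\|_\pi^2$. $\square$

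### 5.6. Proof of Corollary 4.1

The remainder in Theorem 3.1(i) is $O(1/n)$.

**(a)** Put
$$\bar X=1+\max_{k\le n}|X_{k\Delta}|,\qquad k_*=\lceil s\rceil+\lceil(n\bar X^{2s})^{1/(2s+1)}\rceil,\qquad l=k_*+\lceil\bar X^2\rceil .$$
Jackson's theorem gives a polynomial $P$ of degree at most $k_*$ with $|P-v|\le C(\bar X/k_*)^s$ on $[-\bar X,\bar X]$. Let
$$\omega(x)=e^{-x^2/2}\sum_{i=0}^l\frac{(x^2/2)^i}{i!}\in[0,1].$$
On the same interval, the Poisson tail bound gives $1-\omega\le e^{\bar X^2/2}2^{-l}\le2^{-k_*}$. Hence $|P\omega-v|\le C(\bar X/k_*)^s$ there, and $P\omega\in S_m$ for $m=k_*+2l+1$.

The minimum in Theorem 3.1 is inside the expectation, so this random choice of $m$ is allowed. By (6), the minimum is at most
$$C\Big[\Big(\frac{\bar X}{k_*}\Big)^{2s}+\frac mn\Big]\le C\Big[\Big(\frac{\bar X}n\Big)^{2s/(2s+1)}+\frac{\bar X^2}n\Big].$$
If $m>n$, the same bound follows by using $t=0$ in $S_1$. Finally, $\mathbb E\bar X^2\le C$ when $T$ is bounded, and $\mathbb E\bar X^2\le C\log^2n$ under (E).

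**(b)** Each $H_{m,I}$ is block diagonal along the cells, with blocks of rank at most $s^*+1$. On $[i,i+1)$ we have $v\le C(1+|i|)^{2r}$. Therefore
$$D_m+{\rm Tr}\,G_{m,I}(v)\le C\sum_i2^{m-l_i}(1+|i|)^{4r}\le C2^m,$$
$$\|G_{m,I}(v)\|_{\rm op}^2\le C\max_{i:\,l_i\le m}(1+|i|)^{8r}\le C2^m .$$
Thus $V_m(v)\le C2^m/n$.

Taylor approximation on each cell gives $t\in S_m$ with
$$|t-v|\le C\|v\|_{C^s([i,i+1])}\,2^{(l_i-m)s}\quad\text{on }[i,i+1).$$
This also holds when $l_i>m$, where $t=0$. The right-hand side is at most $2^{-ms}$ times a polynomial in $|i|$. The moment assumption then gives $\mathbb EB_m\le C2^{-2ms}$. Choose $2^m$ of order $n^{1/(2s+1)}$. $\square$
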